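\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\title{The Price of Population Size in Symmetric Network Aggregative Games: Exact Exponents for Two Communications per Update}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the worst-case effort needed to bring every agent of a network aggregative game close to equilibrium grows with the population size $N$. We take the case of the convergence theorem of Parise, Grammatico, Gentile and Lygeros that allows arbitrarily strong coupling: quadratic costs, uniformly bounded convex constraints, a positive definite coupling matrix, a symmetric network, and an even number $\nu$ of communications per update. Let $\kappa$ bound the ratio of coupling to individual curvature. For $\kappa\le1$ their Mann iteration stops within a number of steps independent of $N$. We prove that this fails for every $\kappa>1$, and for $\nu=2$ we find the exact rates in the limit of small fixed tolerance. With steps $1/k$, the iteration count is a power of $N$ with an explicit exponent $\chi(\kappa)<1/2$. The distance to equilibrium can exceed the residual by a factor $N^{\vartheta(\kappa)+o(1)}$ and no more. The best distributed algorithm, with unrestricted messages, takes asymptotically $\ln N/\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$ rounds. For any fixed even $\nu$ and large $N$, the Mann exponent stays bounded away from zero uniformly in $\nu$, and the optimal number of rounds is of order $\sqrt\nu\ln N$. The lower bounds hold for scalar games on networks with a spectral gap independent of $N$.
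\end{abstract}

\section{Introduction}

Distributed equilibrium seeking is meant for large populations, so the dependence of an algorithm on the number $N$ of agents matters as much as its convergence. Network Aggregative (NA) games, in which each agent responds to a weighted average of its neighbors, look favorable in this respect. The weights are normalized, and the usual monotonicity and Lipschitz constants do not involve $N$. Parise, Grammatico, Gentile and Lygeros \cite{source} proved that several best response schemes converge in these games. On a symmetric network, their Mann iteration tolerates a positive definite coupling of any strength. In their simulations, which stop when the residual of every agent is small, the iteration count hardly changes with $N$ \cite[Section VI-B]{source}. We ask how much of this observation can be made into a theorem.

The difficulty is that convergence is proved in a Euclidean norm, while the stopping test, like the Nash condition, concerns the worst agent. The two norms can differ by a factor $\sqrt N$. Later work on network games gives spectral and infinity-norm conditions for uniqueness, convergence and continuity of the equilibrium \cite{po}, but does not determine how much of this factor is real. Lower bounds for distributed optimization such as \cite{scaman} are expressed through the condition number and the spectral gap, and both are constant in our examples.

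The closest results concern locality. Inverses of well-conditioned banded matrices decay exponentially \cite{dms}, and so does sensitivity in several classes of network optimization problems \cite{rt,brown}. In \cite{brown} each agent solves a truncated problem, with an error governed by the Chebyshev rate and a Euclidean prefactor. In the other direction, Andoni, Krauthgamer and Pogrow \cite{akp} use a tree-like region of logarithmic depth to show that one coordinate of a well-conditioned positive definite system can require $N^{\Omega(1)}$ probes, whereas well-conditioned sparse diagonally dominant systems are easy. Thus exponential volume growth is known to obstruct local computation. To our knowledge, neither a threshold nor matching bounds were known for NA games. The Euclidean estimates turn out to give neither, and we obtain both from a weighted $\ell_p$ inequality in which $p$ is tuned to the coupling strength $\kappa$.

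Our contributions, all for the worst case over games with $\kappa>1$, are the following.
\begin{itemize}
\item In Section~\ref{sec:exact} we bound the stopping time of the Mann iteration, the error certified by its stopping test, and the number of rounds needed by the best distributed algorithm. The upper bounds hold for all even $\nu$, all dimensions and all uniformly bounded convex constraints. For $\nu=2$ and small tolerance, examples match both exponents and the leading constant.
\item In Section~\ref{sec:nu} we show that no fixed even $\nu$ restores independence of $N$.
\item In Section~\ref{sec:app} we show that, for strong coupling, the slowdown persists when the network is already close to average consensus.
\end{itemize}
Section~\ref{sec:mot} gives a motivating example, Section~\ref{sec:set} the setting, and Section~\ref{sec:con} the remaining questions. Appendix~A develops the tools and Appendix~B proves the results.

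\subsection*{Notation}
We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. A profile is $x=[x^1;\dots;x^N]$ with $x^i\in\R^n$. We set $\|x\|_p:=(\sum_i|x^i|^p)^{1/p}$ and $\|x\|_\infty:=\max_i|x^i|$. An $N\times N$ matrix acts by $(Ax)^i:=\sum_jA_{ij}x^j$; symmetric stochastic matrices are nonexpansive in all these norms. The averaging matrix is $\Pi:=\frac1N\mathbf 1\mathbf 1^\top$. Distances between agents are hop distances in the graph of $P$. Constants in $O(\cdot)$ may depend on all fixed parameters, but not on $N$ or $n$.

\section{Scalability of demand response: A motivating example}\label{sec:mot}

In the demand-response model of \cite{source}, load $i$ chooses a consumption $x^i$ in a convex set so as to minimize
\begin{equation}\label{eq:dr}
\rho_i|x^i-x^i_{\rm nom}|^2+\langle\lambda\sigma^i+p_{\rm base},x^i\rangle,
\end{equation}
where $\sigma^i$ is its local estimate of the average demand. A change in $\sigma^i$ moves the response by up to $\kappa=\lambda/(2\min_i\rho_i)$ times as much. The simulation in \cite{source} has $\lambda=2$ and $\rho_i=0.1$, so $\kappa=10$.

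The following informal picture underlies our examples. Arrange the loads in layers of geometrically increasing size. Even with symmetric weights, each load then listens mostly to the larger layers. If a large layer consumes too much, a smaller one overreacts and consumes too little, and a still smaller one consumes too much. This disturbance involves fewer and fewer agents, so its Euclidean norm decays quickly. Yet when $\kappa>1$ it can keep its amplitude across all of the $\Theta(\ln N)$ layers.

\section{Game setting and previous work}\label{sec:set}

\subsection{Multiple-communication network aggregative games}

Agent $i$ has a constraint set $\X^i\subset\R^n$, a cost and an optimal response
\[
J^i(x,\sigma):=q_ix^\top Qx+2(C\sigma+c_i)^\top x,\qquad
x^{i\star}(\sigma):=\arg\min_{x\in\X^i}J^i(x,\sigma).
\]
We work in case 4 of \cite[Theorem 3]{source}, with the scale of the strategies fixed.

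\begin{assumption}[Games of gain $\kappa$]\label{as}
$Q\succ0$, $q_i>0$ and $0\prec C\preccurlyeq\kappa q_iQ$ for all $i$. Each $\X^i$ is a nonempty, compact, convex subset of $\{x: x^\top Cx\le1\}$. The network matrix $P$ is symmetric, nonnegative and stochastic, and $\nu\ge2$ is even. \hfill$\square$
\end{assumption}

The condition $M_i\succcurlyeq0$ of \cite[Theorem 3]{source} is here the case $\kappa\le1$. After the change of variables $x\mapsto C^{1/2}x$ we have $C=I_n$ and $q_iQ\succcurlyeq I_n/\kappa$. All norms below refer to these coordinates. Adding the optimality conditions at two signals shows that the increments of $x^{i\star}$ satisfy
\begin{equation}\label{eq:coco}
|\Delta x|^2\le-\kappa\langle\Delta x,\Delta\sigma\rangle .
\end{equation}
In particular $x^{i\star}$ is $\kappa$-Lipschitz. Let $x^\star$ apply the optimal responses agent by agent, and put $B:=P^{\nu/2}$ and $W:=P^\nu$.

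\begin{definition}[Equilibrium and residual]
The equilibrium is the profile $\bar x$ with $\bar x=x^\star(W\bar x)$. The residual of a feasible profile $x$ is $r(x):=\|x-x^\star(Wx)\|_\infty$. \hfill$\square$
\end{definition}

Thus $W\bar x$ is the fixed point of the aggregation mapping of \cite{source}. It exists by Brouwer's theorem. It is unique because, by \eqref{eq:coco}, a difference $v$ of two equilibria satisfies $\|v\|_2^2\le-\kappa\|Bv\|_2^2$. Note that $r(x)\le(1+\kappa)\|x-\bar x\|_\infty$. Our algorithms achieve a small distance to $\bar x$, while our lower bounds on time apply even to the weaker goal of a small residual.

\subsection{The Mann iteration and general distributed algorithms}

The scheme of \cite{source} communicates $\nu/2$ times before and after each optimization:
\begin{equation}\label{eq:mann}
x_k=x^\star(Bz_k),\qquad z_{k+1}=(1-\alpha_k)z_k+\alpha_kBx_k,\qquad \|z_1\|_\infty\le1 .
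\end{equation}
The steps form a fixed sequence with $\alpha_k\in(0,1)$, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. We also allow $\alpha_1=1$, to cover the choice $\alpha_k=1/k$ suggested there. We measure time by $t_k:=\sum_{j<k}\alpha_j$, which is $\ln k+O(1)$ for that choice. The stopping test of \cite{source} has the form
\begin{equation}\label{eq:stop}
\|Wx_k-Bz_k\|_\infty\le\delta ,
\end{equation}
and it implies $r(x_k)\le\kappa\delta$.

\begin{definition}[$R$-round algorithm]
All agents know $P,\nu,Q,C,\kappa$. Agent $i$ outputs a point of $\X^i$ that is an arbitrary function of a shared random seed and of the data $(q_j,c_j,\X^j)$ of the agents within distance $R$ of $i$. \hfill$\square$
\end{definition}

This is the local model of \cite{linial} with a known network. It includes every locally initialized scheme that communicates $R$ times in total, whatever its memory, feedback mapping or message size.

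\subsection{What standard arguments give}

If $\kappa\le1$, then $z\mapsto Bx^\star(Bz)$ is a nonexpansive self-map of the unit ball of $\|\cdot\|_\infty$. For a nonexpansive self-map of a convex set of diameter $D$ in any normed space, the fixed point residual of the $k$-th Mann iterate is at most $D(\pi\sum_{j<k}\alpha_j(1-\alpha_j))^{-1/2}$ \cite{csv}. Hence \eqref{eq:stop} is met within a number of steps that does not depend on $N$.

For $\kappa>1$, Euclidean estimates give $O(\sqrt N)$ iterations with $\alpha_k=1/k$, and $\|x-\bar x\|_\infty=O(\sqrt N)\,r(x)$. The constant step $2/(\kappa+2)$ does better. By \eqref{eq:coco} it contracts $\|\cdot\|_2$ by the factor $\kappa/(\kappa+2)$, so $O(\ln N)$ iterations suffice.

\section{On the exact dependence on the population size}\label{sec:exact}

Fix $\kappa>1$. We solve three problems.
\begin{itemize}
\item \textit{Problem 1:} How long can the Mann iteration take to stop?
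\item \textit{Problem 2:} How far from equilibrium can a profile with small residual be?
\item \textit{Problem 3:} How many rounds does the best algorithm need?
\end{itemize}
For $p\ge2$ let
\begin{equation}\label{eq:mp}
m_p:=\max_{u\ge0}\frac{\sinh((1-2/p)u)}{\cosh u}=\max_{0\le s\le1}\frac{s-s^{p-1}}{1+s^p}.
\end{equation}
This constant is known from the study of the numerical index of $\ell_p$ \cite{mm}. It increases from $0$ to $1$, so there is a unique $p_1>2$ with $\kappa m_{p_1}^2=1$. Define
\[
\chi(\kappa):=\frac1{\max_{p\ge2}\,p\,(1-\kappa m_p^2)},\qquad
\vartheta(\kappa):=\frac1{p_1},\qquad
\varrho(\kappa):=\Big(\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^{-1}.
\]
We have $0<\vartheta<\chi<\frac12$, and both exponents tend to $\frac12$ as $\kappa\to\infty$ (Lemma~\ref{lem:m}). A \emph{scalar game} is a game of gain $\kappa$ with $n=1$, $Q=C=1$ and $q_i=1/\kappa$. Its optimal response is the projection of $-\kappa(\sigma+c_i)$ on the interval $\X^i$.

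\subsection{Problem 1: The stopping time of the Mann iteration}

\begin{theorem}\label{thm:mann}
Fix a step sequence as above, and let $0<\chi'<\chi(\kappa)<\chi''$.
\begin{enumerate}
\item Let $\delta>0$. For all large $N$ and every game satisfying Assumption~\ref{as}, both \eqref{eq:stop} and $\|x_k-\bar x\|_\infty\le\delta$ hold whenever $t_k\ge\chi''\ln N$.
\item There is $\delta>0$ such that, for all large $N$, some scalar game with $\nu=2$ and some $z_1$ give $r(x_k)>\delta$ whenever $t_k\le\chi'\ln N$. \hfill$\square$
\end{enumerate}
\end{theorem}

For $\alpha_k=1/k$, the worst-case iteration count is therefore a power of $N$ whose exponent tends to $\chi(\kappa)$ as the tolerance decreases.

\subsection{Problem 2: What the stopping test certifies}

\begin{theorem}\label{thm:cert}
Let $0<\vartheta'<\vartheta(\kappa)<\vartheta''$.
\begin{enumerate}
\item There is $A=A(\kappa,\vartheta'')$ such that, under Assumption~\ref{as}, $\|x-\bar x\|_\infty\le AN^{\vartheta''}r(x)$ for every feasible $x$.
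\item For all large $N$, some scalar game with $\nu=2$ has a feasible $x$ with $\|x-\bar x\|_\infty=1$ and $r(x)\le N^{-\vartheta'}$. \hfill$\square$
\end{enumerate}
\end{theorem}

In statement 2, the signal $z_1=Bx$ passes \eqref{eq:stop} at once with tolerance $N^{-\vartheta'}$, although some agent plays at distance $1-o(1)$ from its equilibrium strategy.

\subsection{Problem 3: The optimal number of rounds}

\begin{theorem}\label{thm:rounds}
Let $0<\varrho'<\varrho(\kappa)$.
\begin{enumerate}
\item For every even $\nu$ and $\delta>0$, a deterministic algorithm with $\frac\nu2\varrho(\kappa)\ln N+O(\ln\ln N)$ rounds achieves $\|x-\bar x\|_\infty\le\delta$ in every game satisfying Assumption~\ref{as}.
\item There is $\delta>0$ such that, for all large $N$, any algorithm that achieves $r(x)\le\delta$ with probability greater than $1/2$ in every scalar game with $\nu=2$ needs at least $\varrho'\ln N$ rounds. \hfill$\square$
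\end{enumerate}
\end{theorem}

For unconstrained scalar games with $\nu=2$, the Chebyshev estimate of \cite{dms}, with condition number $1+\kappa$ and prefactor $\sqrt N$, gives the larger constant $\varrho(\kappa+1)$. The true constant vanishes as $\kappa\downarrow1$, at the boundary of the condition $M_i\succcurlyeq0$. Its form is related to the sharp inequality $\text{drift}\le\tanh(\text{growth}/2)$ for symmetric random walks on groups \cite{gmm}: in our examples a signal survives when the drift exceeds $1/\sqrt\kappa$.

\begin{remark}[The networks mix quickly]
By Lemma~\ref{lem:net}, the networks in all our examples have a spectral gap independent of $N$. The games thus satisfy Assumptions 1, 3, 4 and 5 of \cite{source}, which are all those made there for mean field control.
\end{remark}

\section{Iterative schemes with more communications per update}\label{sec:nu}

In the simulations of \cite{source}, a larger $\nu$ lowers the number of iterations. In the worst case, no fixed $\nu$ removes the dependence on $N$.

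\begin{theorem}\label{thm:nu}
For every $\kappa>1$ there are $c,\delta_0>0$, depending only on $\kappa$, such that the following hold for every even $\nu$ and all $N\ge N_0(\kappa,\nu)$.
\begin{enumerate}
\item For some scalar game and some $z_1$, iteration \eqref{eq:mann} with any steps in $(0,1]$ has $r(x_k)>\delta_0$ whenever $t_k\le c\ln N$.
\item Any algorithm that achieves $r(x)\le\delta_0$ with probability greater than $1/2$ in every scalar game needs at least $c\sqrt\nu\ln N$ rounds.
\item For $\delta\in(0,1]$, a deterministic algorithm with $\lceil3\sqrt{\kappa\nu}\ln(16\kappa N/\delta^2)\rceil$ rounds achieves $\|x-\bar x\|_\infty\le\delta$ in every game satisfying Assumption~\ref{as}. \hfill$\square$
\end{enumerate}
\end{theorem}

\begin{remark}[Nash equilibria]
In a NA Nash equilibrium \cite[Definition 3]{source}, each agent also accounts for its own weight $W_{ii}$. By the first-order conditions, this is the equilibrium obtained on replacing $q_iQ$ by $q_iQ+W_{ii}C$. The replacement preserves \eqref{eq:coco}, so the upper bounds on rounds also hold for the distance to the Nash equilibrium.

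Conversely, a deviation changes the agent's cost through its own weight by at most $4W_{ii}$. By strong convexity, an $\varepsilon$-Nash profile has $r(x)^2\le\kappa(\varepsilon+4\max_iW_{ii})$. In our examples $\max_iW_{ii}$ can be made arbitrarily small after the tolerance is fixed. Hence the lower bounds of Theorems~\ref{thm:mann}, \ref{thm:rounds} and~\ref{thm:nu} also hold for reaching an $\varepsilon$-Nash equilibrium of the NA game, with $\varepsilon>0$ independent of $N$.
\end{remark}

\section{Network application}\label{sec:app}

For the gain $\kappa=10$ of Section~\ref{sec:mot}, numerical evaluation gives $\chi\approx0.47$, $\vartheta\approx0.27$ and $\varrho\approx1.53$. These are asymptotic worst cases, and do not contradict the experiments of \cite{source} on a particular hierarchical network.

In distributed mean field control, $\nu$ is chosen so that the induced norm $\|P^\nu-\Pi\|_\infty$ is below a consensus tolerance $\varepsilon_d$ \cite[Appendix C]{source}. This does not prevent the slowdown unless $\varepsilon_d\le2/\kappa$.

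\begin{corollary}\label{cor}
Consider \eqref{eq:dr} with $n=1$, interval constraints, $\rho_i=\rho$ and $\kappa=\lambda/(2\rho)>1$. Let $2/\kappa<\varepsilon_d\le2$ and $0<\chi'<\chi(\kappa\varepsilon_d/2)$. Then statement 2 of Theorem~\ref{thm:mann} holds for such games on symmetric networks with $\|P^2-\Pi\|_\infty\le\varepsilon_d$. \hfill$\square$
\end{corollary}

For fixed $\varepsilon_d$ and $\lambda$, this exponent tends to $1/2$ as $\rho\to0$, which is the regime used to model vehicle charging.

\section{Conclusion and Outlook}\label{sec:con}

For positive definite coupling, symmetric networks and even $\nu$, the condition $M_i\succcurlyeq0$ marks exactly the range of gains in which every small residual can be reached in a worst-case time independent of $N$. Beyond it, constant steps remove the power of $N$, and no algorithm removes the logarithm.

We have not determined the exact constants for $\nu\ge4$. The algorithm attaining $\varrho(\kappa)$ exchanges private data, and we do not know whether a best response scheme with one vector per message attains it. Finally, our examples have unbounded degrees, and we have not optimized the tolerances at which they apply.

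\section*{Appendix A}

\subsection*{A weighted $\ell_p$ inequality}

Testing against $|v|^{p-2}v$ is standard for Markov semigroups \cite{lp}, and exponential weights go back to \cite{ct}. The next lemma combines the two so that the nonlinearity between the two factors $B$ costs nothing.

\begin{lemma}\label{lem:key}
Let $p>2$, $h\ge0$ and
\[
m:=\sup_{u\ge0}\frac{\sinh((1-2/p)u+2h/p)}{\cosh u}.
\]
Let $B$ be symmetric and stochastic, and let $w_i>0$ satisfy $w_i\le e^{2h}w_j$ whenever $B_{ij}>0$. If the profiles $v,g$ satisfy $|g^j|^2\le\langle g^j,(Bv)^j\rangle$ for all $j$, then
\[
\sum_iw_i|v^i|^{p-2}\langle v^i,(Bg)^i\rangle\ge-m^2\sum_iw_i|v^i|^p .
\]
Moreover, $m=m_p$ if $h=0$, and $m=\tanh h$ if $1-2/p=\tanh^2h$. \hfill$\square$
\end{lemma}

\begin{IEEEproof}
We first show that, if $B_{ij}>0$ and $s,t\ge0$, then
\begin{equation}\label{eq:two}
|w_is^{p-2}-w_jt^{p-2}|\,st\le m\,(w_is^p+w_jt^p).
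\end{equation}
Assume $s,t>0$, and write $w_is^p=Ae^u$, $w_jt^p=Ae^{-u}$ and $s/t=e^\tau$. The left side is $2A\sinh|u-\tau|$ and the right side is $2Am\cosh u$. Since $2u=p\tau+\ln(w_i/w_j)$, we have $|u-\tau|\le(1-2/p)|u|+2h/p$. This gives \eqref{eq:two}.

Fix $j$ and put $t:=|g^j|/m$. By \eqref{eq:two} with $s=|v^i|$,
\[
w_i|v^i|^{p-2}\langle v^i,g^j\rangle\ge w_jt^{p-2}\langle v^i,g^j\rangle-m^2w_jt^p-m^2w_i|v^i|^p .
\]
Multiply by $B_{ij}$ and sum over $i$. The first two terms on the right have a nonnegative sum, because $\langle(Bv)^j,g^j\rangle\ge|g^j|^2=m^2t^2$. Summing over $j$ proves the inequality.

The logarithm of the ratio defining $m$ is concave in $u$. Its derivative at $u=h>0$ is $(1-2/p)\coth h-\tanh h$. When this vanishes, the supremum is attained at $u=h$ and equals $\tanh h$.
\end{IEEEproof}

For $u>0$ define
\[
a:=\frac{e^u}{2\cosh u},\qquad b:=1-a,\qquad
\Gamma_u(\theta):=\kappa(a^2e^{-\theta}-2ab+b^2e^{\theta})-1=\kappa\frac{\sinh^2(u-\theta/2)}{\cosh^2u}-1 .
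\]

\begin{lemma}\label{lem:m}
For $p>2$ the maximizer $u(p)>0$ in \eqref{eq:mp} is unique. The function $m_p$ increases continuously and strictly from $0$ to $1$. We have $\vartheta<\chi<1/2$, and $\vartheta\to1/2$ as $\kappa\to\infty$. There are $u,\theta_0>0$ such that
\begin{equation}\label{eq:saddle}
-\Gamma_u'(\theta_0)=\frac1{4u\chi},\qquad
\Gamma_u(\theta)-\theta\Gamma_u'(\theta)>0\quad\text{for }0\le\theta<\theta_0 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
The function $u\mapsto\ln\sinh((1-2/p)u)-\ln\cosh u$ has negative second derivative and tends to $-\infty$ at $0$ and $\infty$. So $u(p)$ is unique, and it is smooth by the implicit function theorem. For fixed $u>0$ the ratio in \eqref{eq:mp} increases strictly to $\tanh u$ as $p\to\infty$. By convexity of $\sinh$, $m_p\le1-2/p$. The claims on $m_p$ follow, and so does $p_1\to2$ as $\kappa\to\infty$.

Let $F(p):=p(1-\kappa m_p^2)$. Then $F(2)=2$, $F>2$ just to the right of $2$, and $F\le0$ on $[p_1,\infty)$. Hence $F$ attains its maximum at some $p_0\in(2,p_1)$, and $2<1/\chi<p_1$.

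We have $F(p)=\min_{u>0}\{-p\,\Gamma_u(4u/p)\}$, with minimizer $u(p)$. Put $u:=u(p_0)$ and $\theta_0:=4u/p_0$. The partial derivative in $u$ vanishes at the minimizer, so $0=F'(p_0)=-\Gamma_u(\theta_0)+\theta_0\Gamma_u'(\theta_0)$. Together with $-p_0\Gamma_u(\theta_0)=1/\chi$, this gives the equality in \eqref{eq:saddle}. The inequality holds because $\Gamma_u-\theta\Gamma_u'$ has derivative $-\theta\Gamma_u''<0$ for $\theta>0$.
\end{IEEEproof}

\subsection*{Layered networks}

Fix $u>0$ and an integer $K$ with $1/\cosh u+1/K<1$. Put $s_j:=Ke^{2uj}$. Let $L$ be the largest even integer with $K\sum_{j=0}^L\lceil s_j\rceil\le N$, so that
\begin{equation}\label{eq:L}
L=\frac{\ln N}{2u}-O(1).
\end{equation}
Split the agents into layers $V_0,\dots,V_L$, with $|V_j|=\lceil s_j\rceil$ for $j<L$ and all remaining agents in $V_L$. Join each agent of $V_j$ to each agent of $V_{j+1}$ with the symmetric weight $as_j/(|V_j||V_{j+1}|)$. An agent of $V_j$ then gives total weight $as_j/|V_j|$ to $V_{j+1}$ and $bs_j/|V_j|$ to $V_{j-1}$, when these layers exist. Spread its remaining weight uniformly over $V_j$, itself included. This defines a symmetric stochastic $P$.

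Let $S_\nu$ be a sum of $\nu$ independent steps, equal to $+1$ with probability $a$ and to $-1$ with probability $b$.

\begin{lemma}\label{lem:net}
Let $x$ be a scalar profile with $\|x\|_\infty\le1$ and mean $x(j)$ on $V_j$. Then $Wx$ is constant on layers, and
\begin{equation}\label{eq:walk}
|(Wx)^i-\mathbb E\,x(j+S_\nu)|\le2\nu/K\qquad(i\in V_j,\ \nu\le j\le L-\nu).
\end{equation}
Moreover $W_{ii}\le1/K$. Apart from a simple eigenvalue $1$, all eigenvalues of $P$ have modulus at most $1/\cosh u+1/K$. \hfill$\square$
\end{lemma}

\begin{IEEEproof}
Rows of $P$ in the same layer are equal, and after each step the walk with matrix $P$ is uniform on its layer. As layers have at least $K$ agents, $W_{ii}\le1/K$. A step from an interior layer can be coupled to a step of $S_\nu$ with failure probability $1-s_j/|V_j|\le1/K$. This proves \eqref{eq:walk}.

The nonzero eigenvalues of $P$ are eigenvalues of the tridiagonal transition matrix between layers, which is diagonally similar to a symmetric matrix. Test it on the positive vector $(e^{-uj})_j$, using $ae^{-u}+be^u=1/\cosh u$. Its off-diagonal part has spectral radius at most $1/\cosh u$ and its diagonal is nonnegative, so no eigenvalue is below $-1/\cosh u$. After the last row and column are deleted, the same test bounds the spectral radius by $1/\cosh u+1/K$; in row $0$ use $b\le be^u$. Interlacing then bounds the second largest eigenvalue.
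\end{IEEEproof}

When $\nu=2$ we put $H:=L/2$ and $\hat x(l):=(-1)^lx(2l)$, and define
\[
(T\xi)(l):=\kappa\big(a^2\xi(l+1)-2ab\,\xi(l)+b^2\xi(l-1)\big),\qquad0<l<H .
\]
Then \eqref{eq:walk} becomes
\begin{equation}\label{eq:T}
\big|-\kappa(-1)^l(Wx)^i-(T\hat x)(l)\big|\le4\kappa/K\qquad(i\in V_{2l},\ 0<l<H).
\end{equation}
We write $\gamma:=\Gamma_u(0)=\kappa\tanh^2u-1$. The operator $T$ multiplies constants by $1+\gamma\le\kappa$.

\begin{lemma}[Maximum principle]\label{lem:max}
If $\zeta(0),\zeta(H)\le0$, and $(T\zeta)(l)\ge\zeta(l)$ whenever $\zeta(l)>0$, then $\zeta\le0$. \hfill$\square$
\end{lemma}

\begin{IEEEproof}
At a positive maximum of $(a/b)^l\zeta(l)$ we would have $a\zeta(l+1)\le b\zeta(l)$ and $b\zeta(l-1)\le a\zeta(l)$. Hence $(T\zeta)(l)\le0<\zeta(l)$, a contradiction.
\end{IEEEproof}

\section*{Appendix B}

In the lower bounds for \eqref{eq:mann} we start from $z_1=By_1$. Then $z_k=By_k$, where
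\begin{equation}\label{eq:y}
x_k=x^\star(Wy_k),\qquad y_{k+1}=(1-\alpha_k)y_k+\alpha_kx_k .
\end{equation}

\subsection*{Proof of Theorem~\ref{thm:mann}, statement 1 (Upper bound for Problem 1)}

Let $p>2$ attain the maximum defining $\chi$. Put $v_k:=z_k-B\bar x$ and $g_k:=-(x_k-\bar x)/\kappa$. Then $v_{k+1}=v_k-\alpha_k(v_k+\kappa Bg_k)$. By \eqref{eq:coco}, the pair $(v_k,g_k)$ satisfies the hypothesis of Lemma~\ref{lem:key}, and $\|v_k+\kappa Bg_k\|_p\le(1+\kappa)\|v_k\|_p$.

The Hessian of $|\cdot|^p$ has norm at most $p(p-1)|\cdot|^{p-2}$. Taylor's formula, H\"older's inequality and Lemma~\ref{lem:key} with $w_i=1$ give
\[
\|v_{k+1}\|_p^p\le\big(1-\alpha_kp(1-\kappa m_p^2)+A\alpha_k^2\big)\|v_k\|_p^p,\qquad A:=p^2(2+\kappa)^p .
\]
Therefore
\[
\|v_k\|_\infty^p\le2^pN\exp\Big(-t_k/\chi+A\sum_{j<k}\alpha_j^2\Big).
\]
Since $\sum_{j<k}\alpha_j^2=o(t_k)$, the right side tends to $0$ as $N\to\infty$, uniformly over $t_k\ge\chi''\ln N$. Both $\|x_k-\bar x\|_\infty$ and the left side of \eqref{eq:stop} are at most $(1+\kappa)\|v_k\|_\infty$. \hfill$\blacksquare$

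\subsection*{Proof of Theorem~\ref{thm:mann}, statement 2 (Lower bound for Problem 1)}

We follow a small disturbance that moves at nearly the linear spreading speed, as in the theory of monotone recursions \cite{weinberger}. A small offset in the costs keeps the residual large while the disturbance lasts.

\subsubsection*{Step 1: Constants}
Take $u,\theta_0$ from Lemma~\ref{lem:m}. Then $\gamma>0$, by \eqref{eq:saddle} at $\theta=0$. Choose $\theta\in(0,\theta_0)$ with $0<-\Gamma_u'(\theta)<1/(4u\chi')$. For $\tau>0$ put
\[
n_1:=\lfloor\kappa a^2e^{-\theta}\tau\rfloor,\qquad n_2:=\lfloor\kappa b^2e^{\theta}\tau\rfloor,\qquad d:=n_1-n_2 .
\]
Let $\Lambda$ be the matrix of the difference operator $T-I$ on the window $\{-n_1,\dots,n_2\}$, with zero boundary values. Counting the paths with $n_1$ steps down and $n_2$ steps up, and using Stirling's formula, we get
\[
(e^{\tau\Lambda})_{-d,0}\ge e^{-(1+2\kappa ab)\tau}\frac{(\kappa a^2\tau)^{n_1}}{n_1!}\frac{(\kappa b^2\tau)^{n_2}}{n_2!}
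=\exp\Big(\tau\big(\Gamma_u(\theta)-\theta\Gamma_u'(\theta)\big)+o(\tau)\Big).
\]
Also $d/\tau\to-\Gamma_u'(\theta)$. Fix $\tau$ so large that this entry is at least $3$ and $0<d<\tau/(4u\chi')$.

Let $k^+$ be the first index with $t_{k^+}\ge t_k+\tau$. Since $\alpha_k\to0$, the product $\prod_{k\le j<k^+}(I+\alpha_j\Lambda)$ tends to $e^{\tau\Lambda}$ as $k\to\infty$. Fix $k_0\ge2$ such that, for all $k\ge k_0$, its entry $(-d,0)$ is at least $2$ and $(1+\kappa)\alpha_k\le1/2$. Set
\[
Z:=e^{2(1+\kappa)(\tau+1)},\quad
\eta:=\min\Big\{\frac1{\kappa Z},\ \frac12\prod_{2\le k<k_0}(1-\alpha_k)\Big\},\quad
\omega:=\frac{\eta}{6Z^2},\quad\delta:=\frac{\omega}{2\kappa}.
\]
Take $K\ge10\kappa/\omega$. With $\beta:=b/a<1$, fix $l_0>n_1$ such that $l\beta^{l-1}\le\omega$ for all $l\ge l_0$. None of these constants depends on $N$.

\subsubsection*{Step 2: The game}
On $V_{2l}$, $0<l<H$, let $\X^i:=(-1)^l[0,1]$, $c_i:=(-1)^l\omega/\kappa$ and $y_1^i:=(-1)^l$. Elsewhere let $\X^i:=\{0\}$ and $c_i:=y_1^i:=0$. By \eqref{eq:T}, for every feasible $y$ the response $x=x^\star(Wy)$ satisfies
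\begin{equation}\label{eq:resp}
\min\{1,(T\hat y)(l)-\tfrac32\omega\}\le\hat x(l)\le\max\{0,(T\hat y)(l)-\tfrac12\omega\},\qquad0<l<H .
\end{equation}
Write $\xi_k:=\hat y_k$. It takes values in $[0,1]$ and vanishes at $0$ and $H$.

\subsubsection*{Step 3: If $r(x_k)\le\delta$, then $\xi_k(l)\le3\omega$ for all $l\ge l_0$}
Put $\zeta:=\hat x_k-\delta$ and apply \eqref{eq:resp} with $y=x_k$. Wherever $\zeta(l)>0$,
\[
\zeta(l)\le(T\hat x_k)(l)-\tfrac12\omega=(T\zeta)(l)+(1+\gamma)\delta-\tfrac12\omega\le(T\zeta)(l).
\]
Lemma~\ref{lem:max} gives $\hat x_k\le\delta$. Now \eqref{eq:resp} with $y=y_k$ gives $T\xi_k\le2\omega$. Solving the recursion that defines $T$ from $\xi_k(0)=0$,
\[
\xi_k(l)=l\beta^{l-1}\xi_k(1)+\frac1{\kappa a^2}\sum_{j=1}^{l-1}j\beta^{j-1}(T\xi_k)(l-j)\le l\beta^{l-1}+\frac{2\omega}{\kappa(a-b)^2}.
\]
As $\kappa(a-b)^2=1+\gamma>1$, the claim follows.

\subsubsection*{Step 4: Propagation}
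Let $k\ge k_0$, $l_0\le l<H-n_2$ and $\xi_k(l)\ge\eta$. We claim that
\begin{equation}\label{eq:prop}
\xi_j(l)>3\omega\quad(k\le j\le k^+),\qquad\xi_{k^+}(l-d)\ge\eta .
\end{equation}
Translate the window by $l$; it then lies in $\{1,\dots,H-1\}$. Let $f_k$ equal $\eta$ at $l$ and $0$ elsewhere, and let $f_{j+1}:=(I+\alpha_j\Lambda)f_j$, extended by zero outside the window. The matrix $I+\alpha_j\Lambda$ is nonnegative, its row sums are at most $1+\kappa\alpha_j$, and its diagonal entries are at least $e^{-2(1+\kappa)\alpha_j}$. Since $t_{k^+}-t_k\le\tau+1$, for $k\le j\le k^+$ we have
\[
0\le f_j\le\eta Z\le1/\kappa,\qquad Tf_j\le1,\qquad f_j(l)\ge\eta/Z,\qquad f_{k^+}(l-d)\ge2\eta .
\]
Define $\epsilon_k:=0$ and $\epsilon_{j+1}:=(1+\kappa\alpha_j)\epsilon_j+2\omega\alpha_j$. In the same range, $\epsilon_j\le2\omega Z=\eta/(3Z)$.

We show by induction that $\xi_j\ge f_j-\epsilon_j$. This is clear for $j=k$, and it is clear outside the window. Inside the window, \eqref{eq:y} and \eqref{eq:resp} give
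\[
\xi_{j+1}\ge\min\big\{(1-\alpha_j)\xi_j+\alpha_j,\ (1-\alpha_j)\xi_j+\alpha_j(T\xi_j-2\omega)\big\}.
\]
Both expressions are nondecreasing in every entry of $\xi_j$, so we may replace $\xi_j$ by $f_j-\epsilon_j$. As $Tf_j\le1$, the second expression is then the smaller one. It equals $f_{j+1}-(1+\gamma\alpha_j)\epsilon_j-2\omega\alpha_j\ge f_{j+1}-\epsilon_{j+1}$, which completes the induction. Now \eqref{eq:prop} follows from $2\eta/(3Z)>3\omega$ and $\epsilon_{k^+}\le\eta$.

\subsubsection*{Step 5: Conclusion}
Let $l_1:=H-n_2-2$. We have $\xi_1(l_1)=1$ and $(T\xi_1)(l_1)=1+\gamma$, so $\xi_2(l_1)\ge1/2$ by \eqref{eq:resp}. Since $\xi_{k+1}\ge(1-\alpha_k)\xi_k$, we get $\xi_k(l_1)\ge\eta>3\omega$ for all $k\le k_0$. Apply Step 4 successively at $l_1,l_1-d,l_1-2d,\dots$, as long as the position is at least $l_0$. Each application advances time by at least $\tau$. By Step 3 and \eqref{eq:L}, $r(x_k)>\delta$ whenever
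\[
t_k\le\frac{\tau(l_1-l_0)}d=\frac{\tau}{4ud}\ln N-O(1).
\]
Finally, $\tau/(4ud)>\chi'$. \hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{thm:cert} (Solution to Problem 2)}

1) Choose $p\in(2,p_1)$ with $1/p\le\vartheta''$, and let $v:=x^\star(Wx)-\bar x$. Since $\|(x-\bar x)-v\|_\infty=r(x)$, inequality \eqref{eq:coco} gives
\[
|v^i|^2+\kappa\langle v^i,(Wv)^i\rangle\le\kappa\,r(x)|v^i| .
\]
Multiply by $|v^i|^{p-2}$ and sum. Lemma~\ref{lem:key} with $g=Bv$ and H\"older's inequality yield
\[
(1-\kappa m_p^2)\|v\|_p^p\le\kappa\,r(x)N^{1/p}\|v\|_p^{p-1}.
\]
Hence $\|x-\bar x\|_\infty\le\big(1+\kappa N^{1/p}/(1-\kappa m_p^2)\big)r(x)$.

2) Use the layered network with $u:=u(p_1)$. Let $c_i:=0$, let $\X^i:=[-1,1]$ on $V_{2l}$ for $0<l<H$, and let $\X^i:=\{0\}$ elsewhere. Then $\bar x=0$. Consider profiles that are constant on layers and vanish on the odd ones. For these, $-\kappa(-1)^l(Wx)^i=(\tilde T\hat x)(l)$ on $V_{2l}$, where $\tilde T$ is tridiagonal. By the coupling in Lemma~\ref{lem:net}, its coefficients are within $2\kappa/K$ of those of $T$.

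Solve $\tilde T\xi=\xi$ forward from $\xi(0)=0$ and $\xi(1)=1$. The recursion $T\xi=\xi$ has the characteristic roots $e^{-\theta}$ with $\Gamma_u(\theta)=0$. These are $e^{-4u\vartheta}$ and the smaller number $e^{-4u(1-\vartheta)}$. In a suitable norm, its transfer matrix therefore has norm $e^{-4u\vartheta}$. Fix $\vartheta_1\in(\vartheta',\vartheta)$. For large $K$, all transfer matrices of the perturbed recursion have norm at most $e^{-4u\vartheta_1}$. By \eqref{eq:L}, $|\xi(H)|=O(N^{-\vartheta_1})$.

Let $x$ equal $(-1)^l\xi(l)/\max_{0<j<H}|\xi(j)|$ on $V_{2l}$ for $0<l<H$, and $0$ elsewhere. It is feasible and $\|x\|_\infty=1$. Only the agents of $V_{2H-2}$ can differ from their optimal responses, and they differ by at most $\kappa|\xi(H)|$. This is below $N^{-\vartheta'}$ for large $N$. \hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{thm:rounds} (Solution to Problem 3)}

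1) We use truncation, as in \cite{brown}. Agent $o$ replaces $\X^i$ by $\{0\}$ for all agents at distance greater than $R$. It computes the equilibrium $\tilde x$ of the resulting game and outputs $\tilde x^o$. Let $v:=\tilde x-\bar x$, so that $\|v\|_\infty\le2$. Put $d_i:=\min\{\mathrm{dist}(o,i),R\}$ and $w_i:=e^{-sd_i}$. Suppose that, for some $p\ge2$, $s>0$ and $\kappa'>\kappa$,
\begin{equation}\label{eq:acc}
\sum_iw_i|v^i|^{p-2}\langle v^i,(Wv)^i\rangle\ge-\frac1{\kappa'}\sum_iw_i|v^i|^p .
\end{equation}
By \eqref{eq:coco}, the quantity $|v^i|^{p-2}\langle v^i,v^i+\kappa(Wv)^i\rangle$ is nonpositive within distance $R$ of $o$. Elsewhere it is at most $2^p(1+\kappa)$. Summing with weights $w_i$ gives
\begin{equation}\label{eq:loc}
(1-\kappa/\kappa')\,|v^o|^p\le2^p(1+\kappa)Ne^{-sR}.
\end{equation}

Take $\kappa':=\kappa+1/\ln N$, and define $h,p,s$ by
\[
\tanh^2h=\frac1{\kappa'},\qquad p=\frac{2\kappa'}{\kappa'-1},\qquad s=\frac{4h}{\nu}=\frac2{\nu\varrho(\kappa')}.
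\]
If $B_{ij}>0$, then $|d_i-d_j|\le\nu/2$ and so $w_i\le e^{2h}w_j$. Lemma~\ref{lem:key} with $g=Bv$ now gives \eqref{eq:acc}. By \eqref{eq:loc}, $|v^o|\le\delta$ for some $R=\frac\nu2\varrho(\kappa')(\ln N+O(\ln\ln N))$. It remains to note that $\varrho(\kappa')=\varrho(\kappa)+O(1/\ln N)$.

2) Choose $u$ with $\varrho'<1/(2u)<\varrho(\kappa)$. The second inequality says that $\gamma>0$. The sequence $\psi(l):=\frac12(1-(b/a)^{2l})$ satisfies $T\psi=(1+\gamma)\psi$. Choose $\delta$ and $K$ so that $\delta':=\delta+4\kappa/K\le\min\{\frac12,\gamma\psi(1)\}$.

Define two games $\mathcal G_\pm$ with $c_i:=0$. Let $\X^i:=[-1,1]$ on $V_{2l}$ for $0<l<H$, let $\X^i:=\{\pm(-1)^H\}$ on $V_L$, and let $\X^i:=\{0\}$ elsewhere.

Let $x$ be feasible in $\mathcal G_+$ with $r(x)\le\delta$. By \eqref{eq:T}, $\hat x(l)$ is within $\delta'$ of the projection of $(T\hat x)(l)$ on $[-1,1]$. Put $\zeta:=\psi-\hat x$, so that $\zeta(0)=0$ and $\zeta(H)<0$. If $\zeta(l)>0$, then $\hat x(l)<1/2$. The projection is then below $1$, and so $(T\hat x)(l)\le\hat x(l)+\delta'$. Consequently $(T\zeta)(l)-\zeta(l)\ge\gamma\psi(l)-\delta'\ge0$. Lemma~\ref{lem:max} gives $\hat x(1)\ge\psi(1)>0$. By symmetry, $r(x)\le\delta$ in $\mathcal G_-$ forces $\hat x(1)<0$.

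The two games differ only on $V_L$. With fewer than $L-2$ rounds, the outputs on $V_2$ have the same joint law in both, so the two success probabilities sum to at most $1$. The claim follows from \eqref{eq:L}. \hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{thm:nu} (Any even number of communications)}

\subsubsection*{A shape that reproduces itself}
For a positive integer $\ell$ let $\psi(j):=\max\{0,1-(4j/\ell)^2\}$. We claim that there is $\delta_0=\delta_0(\kappa)\in(0,1)$ with the following property. For each even $\nu$ one can choose $u$ and $\ell$, with $u\sqrt\nu$ and $u\ell$ bounded in terms of $\kappa$ only, such that
\begin{equation}\label{eq:shape}
\mathbb E\,\psi(j+S_\nu-\ell)-\Pr(|S_\nu-\ell|\ge\ell/2)\ge\psi(j)/\kappa+2\delta_0\qquad(j\in\mathbb Z,\ |j|<\ell/4).
\end{equation}

For large $\nu$, put $A:=30\kappa/(\kappa-1)$ and $\ell:=\lceil4A\sqrt\nu\rceil$, and choose $u$ with $\tanh u=\ell/\nu$. Then $u\sqrt\nu\to4A$ and $u\ell\to16A^2$ as $\nu\to\infty$. The variable $Y:=4(S_\nu-\ell)/\ell$ has mean $0$ and variance at most $A^{-2}$. So the expectation in \eqref{eq:shape} is at least $\psi(j)-A^{-2}$, and the probability is at most $A^{-2}$.

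By the central limit theorem, $AY$ converges to a standard normal variable. For $\nu\ge\nu_0(\kappa)$, each of the events $\pm AY\in[1,2]$ thus has probability at least $1/10$. On one of them $|4j/\ell+Y|\le1-1/A$. Hence the expectation is also at least $1/(10A)$. Combine the two lower bounds with weights $1/\kappa$ and $1-1/\kappa=30/A$. The left side of \eqref{eq:shape} is then at least $\psi(j)/\kappa+A^{-2}$.

For each of the finitely many $\nu<\nu_0$, take $\ell:=\nu$. As $u\to\infty$, the left side of \eqref{eq:shape} tends to $\psi(j)>\psi(j)/\kappa$, so some $u$ gives a positive margin. This proves the claim.

\subsubsection*{The games}
Use the layered network with this $u$ and with $K\ge2\nu/\delta_0$. In this proof let $H:=\lfloor(L-2\nu)/\ell\rfloor-1$. For $1\le l\le H$, block $l$ consists of the layers $V_{\nu+l\ell+j}$ with $|j|<\ell/4$. Let the profile $\phi$ equal $(-1)^l\psi(j)$ on these layers and $0$ off the blocks. The games $\mathcal G_\pm$ have $c_i:=0$ and $\X^i:=[-|\phi^i|,|\phi^i|]$, except that $\X^i:=\{\pm\phi^i\}$ on block $H$.

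Let $\|y\|_\infty\le1$, let $y$ vanish off the blocks, and let $s\in\{-1,1\}$. Then, for $1\le l<H$,
\begin{equation}\label{eq:copy}
|y^i-s\phi^i|\le\delta_0\ \text{on block }l+1\quad\Longrightarrow\quad x^\star(Wy)=s\phi\ \text{on block }l .
\end{equation}
Indeed, a walk from block $l$ with $|S_\nu-\ell|<\ell/2$ ends either in block $l+1$ or off the blocks. So \eqref{eq:walk} and \eqref{eq:shape} give $s(-1)^{l+1}(Wy)^i\ge\psi(j)/\kappa$ on $V_{\nu+l\ell+j}$, and the projection saturates.

By downward induction on $l$, a feasible $x$ with $r(x)\le\delta_0$ in $\mathcal G_\pm$ is within $\delta_0$ of $\pm\phi$ on block $1$.

\subsubsection*{Statement 1}
Run \eqref{eq:y} in $\mathcal G_+$ from $y_1=-\phi$. Let $\tau_l$ be the first time $t_k$ at which $x_k\ne-\phi$ on block $l$, with $\tau_l=\infty$ if there is none. Then $\tau_H=0$. On block $l+1$ we have $|y_k^i+\phi^i|\le2\max\{0,t_k-\tau_{l+1}\}$. By \eqref{eq:copy}, $\tau_l\ge\tau_{l+1}+\delta_0/2$. Hence $x_k=-\phi$ on block $1$, and so $r(x_k)>\delta_0$, whenever
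\[
t_k<\frac{(H-1)\delta_0}2=\frac{\delta_0}{4u\ell}\ln N-O(1).
\]

\subsubsection*{Statement 2}
Successful outputs on the central layer of block $1$ have opposite signs in $\mathcal G_+$ and $\mathcal G_-$. The games differ only on block $H$, which is at distance at least $(H-2)\ell=\ln N/(2u)-O(1)$ from that layer. We conclude as in Theorem~\ref{thm:rounds}. Since $u\ell$ and $u\sqrt\nu$ are bounded, one constant $c(\kappa)$ serves for both statements.

\subsubsection*{Statement 3}
Use the truncation algorithm again, with $d_i$ and $v$ as before. For $\zeta\in\mathbb C$ put $D_\zeta:=\mathrm{diag}(e^{-\zeta d_i})$, $P_\zeta:=D_\zeta PD_{-\zeta}$ and $B_\zeta:=P_\zeta^{\nu/2}$. By symmetry of $P$, every $y\in\mathbb C^N$ satisfies
\[
|y^*P_\zeta y|\le\sum_{i,j}P_{ij}\cosh\big((d_i-d_j)\,\mathrm{Re}\,\zeta\big)|y_i||y_j|\le\cosh|\zeta|\ \|y\|_2^2 .
\]
The numerical radius $w(\cdot)$ of a matrix $M$ obeys $\|M\|\le2w(M)$ and Berger's inequality $w(M^k)\le w(M)^k$ \cite{pearcy}. Thus $\|B_\zeta\|\le2e^{\nu|\zeta|^2/4}\le3$ for $|\zeta|\le\nu^{-1/2}$. On this disk the Schwarz lemma gives $\|B_\zeta-B_{-\zeta}\|\le6\sqrt\nu\,|\zeta|$.

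Take $\zeta:=(18\kappa\nu)^{-1/2}$ and $y:=D_\zeta v$. Since $B_\zeta^\top=B_{-\zeta}$,
\[
\sum_ie^{-2\zeta d_i}\langle v^i,(Wv)^i\rangle=\langle B_{-\zeta}y,B_\zeta y\rangle\ge-\tfrac14\|(B_\zeta-B_{-\zeta})y\|_2^2\ge-\frac{\|y\|_2^2}{2\kappa}.
\]
This is \eqref{eq:acc} with $p=2$, $\kappa'=2\kappa$ and $s=2\zeta\ge1/(3\sqrt{\kappa\nu})$. By \eqref{eq:loc}, $|v^o|^2\le16\kappa Ne^{-sR}\le\delta^2$. \hfill$\blacksquare$

\subsection*{Proof of Corollary~\ref{cor} (Demand response near consensus)}

Let $\mu:=\sqrt{\varepsilon_d/2}$. Carry out Step 1 of the lower bound in Theorem~\ref{thm:mann} for the gain $\kappa\mu^2>1$, which also defines $T$, and take $K\ge10\kappa/\omega$. Use the game of Step 2 with $q_i=1/\kappa$ and offsets $(-1)^l\omega/\kappa$, on the network $\tilde P:=\mu P+(1-\mu)\Pi$. We have $\tilde P^2=\mu^2P^2+(1-\mu^2)\Pi$, so $\|\tilde P^2-\Pi\|_\infty\le2\mu^2=\varepsilon_d$.

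Feasible profiles vanish on $V_L$, so their population average has modulus at most $1/K$. Hence \eqref{eq:T} holds for $\tilde P^2$ with error at most $5\kappa/K\le\omega/2$, and \eqref{eq:resp} is unchanged. Steps 3--5 use the game only through \eqref{eq:resp}.

Finally, dividing \eqref{eq:dr} by $\lambda/2$ gives a scalar game, up to an additive constant in the cost, with $c_i=(p_{\rm base}-2\rho x^i_{\rm nom})/\lambda$. Every $c_i$ is realized by some nominal consumption. Translating all strategies by $1$ makes them nonnegative and changes only the $c_i$. \hfill$\blacksquare$

\end{document}
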